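# The monotone submodular secretary problem with one evaluation per item: an anytime algorithm that beats 1/e for every k ≥ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selecting at most $k$ of $n$ items, irrevocably and in random order, to maximize a nonnegative monotone submodular function. Hess and Sabato obtained a competitive ratio of $0.1933$ with an anytime algorithm that evaluates one marginal value per item and uses little memory. We raise this ratio to $0.37$ for every $k\ge2$. This also exceeds $1/e$, the best guarantee we know of that covers all $k\ge2$ with unrestricted resources. The same algorithm has ratio $1/e$ for $k=1$ and $1-1/e-O(\sqrt{\log k/k})$ for large $k$, so it is optimal at $k=1$ and in the limit. It evaluates one marginal value per item and stores only the selected set and $O(\log n)$ numbers. It divides the input into $k$ segments of random length, and after $\tau$ segments it meets the guarantee for cardinality $\tau$ on the items seen so far.

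## 1 Introduction

In the submodular secretary problem (Gupta et al., 2010; Bateni et al., 2013), items arrive in uniformly random order, and each must be accepted or rejected on arrival. At most $k$ may be accepted, and the accepted set is valued by a monotone submodular function. An algorithm is $c$-competitive if its expected value is at least $c$ times the offline optimum on every instance.

Hess and Sabato asked what can be achieved under three restrictions suited to long-running systems. Each item is evaluated once. Memory is of order $k$, up to logarithmic factors. Finally, the algorithm is *anytime*: its selection is competitive at intermediate checkpoints as well as at the end. Their main theorem gives the ratio $0.1933$. Better ratios are known with more evaluations:

| Work | Ratio for all $k\ge2$ | Ratio as $k\to\infty$ | Evaluations |
|---|---|---|---|
| Hess and Sabato | $0.1933$ | | $n$ |
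| Abdi et al. (2026), Thm. 1.5 | $0.32337$ | | $\le100n+1$ |
| Abdi et al. (2026), Thm. 1.1 | $1/e\approx0.3679$ | | $O(n^2)$ |
| Abdi et al. (2026), Thm. 1.2 | | $1-1/e-O(\log k/\sqrt k)$ | $\le4n+1$ |
| This paper | $0.37$ | $1-1/e-O(\sqrt{\log k/k})$ | $n$ |

**Contribution.** We give one algorithm, Pool and Price (PP), that attains the last row under all three restrictions. Its checkpoints are the ends of segments of random length, as in Feldman et al. (2011) and in the small-$n$ version of Hess and Sabato. Exactly equal segments cost an additive $O(\sqrt{k\log n/n})$ in the ratio.

The constant $0.37$ rests on two results. First, an online rule can exactly simulate an offline procedure that takes the best item from each of several disjoint random windows. The window widths are random, but their law does not depend on the instance. Second, if the windows are narrow enough, this procedure guarantees as much for submodular objectives as it does for additive ones.

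**Structure of the paper.** Sections 2 and 3 give the model and the theorem. Section 4 describes PP, and Section 5 analyzes it. Section 6 treats equal segments, and Section 7 concludes. Two short proofs appear in Appendix A.

### Related work

Feldman et al. (2011) obtained the ratio $0.170$. Kesselheim and Tönnis (2016) obtained $0.238$ in polynomial time by repeatedly solving the offline problem. The strongest results we know of are those of Abdi et al. (2026). They also treat matroids and non-monotone objectives, which we do not.

We use several earlier ideas. Random time stamps come from Feldman et al. (2011), and representatives of the optimum from Bateni et al. (2013). Agrawal et al. (2019) and Liu et al. (2021) observed that conditioning on a greedy history does not make an unselected item less likely to arrive later. Our pool is a continuous version of the fresh-looking samples of Correa et al. (2019). Telescoping credits for optimal items are used by Abdi et al. (2026). Their limit $1-1/e$ is obtained with a price that is exponential in the number of selections. Our second phase is an anytime, single-evaluation version of that method.

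## 2 Preliminaries

Let $\mathcal X$ be a set of $n$ items, and let $f:2^{\mathcal X}\to\mathbb R_+$ be monotone and submodular. Write $f_A(z)=f(A\cup\{z\})-f(A)$. Let OPT maximize $f$ over sets of size at most $k$, and assume $f(\mathrm{OPT})>0$. An *evaluation* returns $f_T(z)$, where $z$ is the arriving item and $T$ is the currently selected set. Memory is counted in items and real numbers.

The algorithm knows $n$ and $k$. It labels the arrivals with the order statistics of $n$ uniform points of $[0,k]$, which can be generated one at a time with constant memory. The resulting *stamps* $s_z$, $z\in\mathcal X$, are independent and uniform on $[0,k]$. Segment $i$ is the interval $(i-1,i]$. Let $\mathcal X_t$ be the set of items with stamp at most $t$, and let $T(t)$ be the set selected by time $t$.

Items are compared by marginal value. Ties are broken by independent random priorities, on which we condition throughout.

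If a random set $R$ contains each item of $A$ with probability at least $q$, then
$$\mathbb E f(R)\ge q f(A).\tag{1}$$
To see this, order $A$ and take expectations in $f(R)\ge f(\emptyset)+\sum_{a\in A\cap R}f_{A_{<a}}(a)$.

For $x\in[0,1]$, define the increasing concave function
$$\varphi_k(x)=1-(1-x/k)^k .$$

## 3 Main result

**Theorem 3.1.** *There is an absolute constant $C$ for which the following holds. Put*
$$c_1=\frac1e,\qquad c_k=\max\Big\{0.37,\ 1-\frac1e-C\sqrt{\frac{\ln k}{k}}\Big\}\quad(k\ge2).$$
*For all $n\ge k\ge1$ and every nonnegative monotone submodular $f$, PP selects at most $k$ items, and*
$$\mathbb E f(T(k))\ge c_k\,f(\mathrm{OPT}).$$
*It makes one evaluation per item and stores the selected set and $O(\log n)$ numbers. Moreover, for every integer $1\le\tau\le k$, we have $|T(\tau)|\le\tau$ and*
$$\mathbb E[f(T(\tau))\mid\mathcal X_\tau]\ge c_\tau\max\{f(A):A\subseteq\mathcal X_\tau,\ |A|\le\tau\}.\tag{2}$$

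Even with unlimited resources, no online algorithm has ratio above $1/e$ for $k=1$ (Correa et al., 2019), or above $1-(1-1/k)^k$ for $k\ge2$ (Abdi et al., 2026, Theorem 1.3(a)). Thus $1/e$ is exactly the best constant that can hold at all checkpoints, and the limit of $c_k$ is optimal. We do not claim that $0.37$ is optimal for $k\ge2$. The constant $C$ is large, and we make no attempt to reduce it.

## 4 The PP algorithm

PP changes its rule at time $K$, where $K\ge100$ is an absolute integer constant fixed in Section 5.5. If $k\le K$, only the first phase is run.

**Phase I: pools, for $t\le K$.** The phase consists of rounds. Round $j$ runs from $t_{j-1}$ to $t_j$, where $t_0=0$. It becomes *open* at time
$$o_1=1/e,\qquad o_j=\max\{t_{j-1}+\tfrac12,\ j-1\}\quad(j\ge2).$$
Its *width* at time $t$ is
$$x(t)=\begin{cases}t&\text{if } j=1\text{ and }t\le1,\\ \min\{t-t_{j-1},\,2/3\}&\text{otherwise.}\end{cases}$$
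Each round starts with an empty pool and follows three rules.

1. If the round is open and the arriving item beats every item in the pool, select it and end the round. Otherwise reject it and add it to the pool.
2. While the round is open and the pool is empty, end the round without a selection at rate $1/x(t)$.
3. Once the width has stopped growing, each item leaves the pool independently at rate $3/2$. In addition, if round 1 is still running at time 1, each item leaves at that moment independently with probability $1/3$.

Write $x_j=x(t_j)$ for the final width of round $j$. The set $T$ is fixed during a round, so nothing needs to be re-evaluated. Since $t_j>j-1$, at most $\tau$ rounds end by any integer time $\tau$.

**Phase II: prices, for $t>K$.** Time is divided into epochs $(m,2m]$, for $m=K,2K,4K,\dots$. In each epoch put $\sigma=\lceil\sqrt{m\ln m}\,\rceil$ and $\eta=\sigma/m\le1/2$.

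1. During $(m,m+\sigma]$, only observe. Let $p_0$ be the largest marginal value seen, or $0$ if no item arrives.
2. Afterwards, let $\Lambda(t)$ be the number of selections so far in the epoch, minus $t-m-\sigma$. Select an arriving item $z$ if $f_T(z)$ exceeds the price $p(t)=p_0e^{\eta\Lambda(t)}$.
3. If a selection brings $\Lambda$ above $\sigma-1$, halt until the next epoch.

We always have $\Lambda\le\sigma$, so the epoch makes at most $t-m$ selections by time $t$. Hence $|T(\tau)|\le\tau$ in this phase too.

We analyze PP as if it stored the whole pool. Lemma A.1 shows that $O(\log n)$ numbers suffice, at negligible cost.

### 4.1 Window greedy

Phase I will be compared with the following offline procedure. Fix disjoint intervals $W_1,\dots,W_r\subseteq[0,k]$ of lengths $x_1,\dots,x_r$, and give every item an independent uniform position in $[0,k]$. Start with $T_0=\emptyset$. At step $j$, add the item $z_j$ in $W_j$ with the largest marginal value, obtaining $T_j$. If $W_j$ is empty, add nothing.

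Let $H_j=(z_1,\dots,z_j)$ be the history, including the empty steps. A given history occurs exactly when the picked items lie in their windows and every other item avoids the windows in which it would have been picked. So, given $H_j$, the unpicked items have independent positions, each uniform outside its forbidden windows. Let $h_z$ be the resulting density of item $z$.

The procedure can therefore be described as follows.

> **(W)** Initially $h_z=1/k$. At step $j$, each unpicked item $z$ is present independently with probability $x_jh_z$, and the best present item $z_j$ is picked. Then $1/h_z$ decreases by $x_j$ for every $z$ that beats $z_j$, or for every $z$ if no item was present.

## 5 Analysis

Section 5.1 bounds the value of window greedy in terms of its widths. Section 5.2 shows that Phase I simulates it, and Section 5.3 estimates the widths. Section 5.4 treats Phase II, and Section 5.5 combines the bounds. Sections 5.1–5.4 do not assume $n\ge k$.

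### 5.1 The value of window greedy

Let $\ell_1=1$, $\ell_2=8/9$, $\ell_3=4/5$, and $\ell_k=2/3$ for $k\ge4$.

**Theorem 5.1.** *Suppose that $r\le k$, $x_1\le1$, and $x_j\le2/3$ for $j\ge2$. Put $v_j=\min\{x_j,\ell_k\}$. Then window greedy satisfies*
$$\mathbb E f(T_r)\ge\frac{f(\mathrm{OPT})}{k}\sum_{j=1}^r\varphi_k(v_j).$$

*Proof.* Let $V_j$ be a subinterval of $W_j$ of length $v_j$. The *representative* $y_j$ is the leftmost item of OPT in $V_j$, if there is one. Each item of OPT equals $y_j$ with probability at least
$$\frac1k\int_0^{v_j}(1-s/k)^{k-1}ds=\frac{\varphi_k(v_j)}k .$$

Order OPT, and give $z\in\mathrm{OPT}$ the *credit* $b_j(z)=f_{T_j\cup\mathrm{OPT}_{<z}}(z)$. Other items, and missing picks or representatives, have credit zero. Credits are nonincreasing in $j$, satisfy $b_j(z)\le f_{T_j}(z)$, and sum to $f(T_j\cup\mathrm{OPT})-f(T_j)$.

Put $w_j=f(T_j)-f(T_{j-1})$ and $d_j=w_j-b_{j-1}(z_j)\ge0$. Step $j$ lowers the total credit by at most $w_j$, and it sets the credit of $z_j$ to zero. Hence
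$$\sum_{z\ne z_j}\big(b_{j-1}(z)-b_j(z)\big)\le d_j.\tag{3}$$

Let $E_j$ be the event that $V_j$ contains no item of OPT other than $z_j$. Then
$$w_j\ge b_{j-1}(y_j)+d_j\mathbf 1_{E_j}.\tag{4}$$
Indeed, on $E_j$ the representative is $z_j$ or is missing. Off $E_j$, the greedy choice gives $w_j\ge f_{T_{j-1}}(y_j)\ge b_{j-1}(y_j)$.

We claim that, for all $j<r$ and $z^*\in\mathrm{OPT}\setminus T_j$,
$$\sum_{i>j}\mathbb P[y_i=z^*\mid H_j]\le\mathbb P[E_j\mid H_j].\tag{5}$$
Assume this for now. Items of $T_j$ cannot be later representatives. So by (3) and (5), the expected credit that step $j$ removes from later representatives is at most $\mathbb E[d_j\mathbf 1_{E_j}]$. Summing (4) gives
$$\mathbb Ef(T_r)-f(\emptyset)\ge\sum_j\mathbb E\,b_0(y_j)\ge\big(f(\mathrm{OPT})-f(\emptyset)\big)\sum_j\frac{\varphi_k(v_j)}k .$$
The last sum is at most 1, so the theorem follows.

It remains to prove (5). Put $u=k-\sum_{i\le j}x_i$. Call an unpicked item of OPT *low* if $W_j$ is not forbidden to it. Every unpicked item has $h_z\le1/u$, and a low item has $h_z\le1/(u+v_j)$. By independence,
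$$\mathbb P[E_j\mid H_j]=\prod_{z\text{ low}}(1-v_jh_z),\qquad
\mathbb P[y_i=z^*\mid H_j]\le h_{z^*}\int_0^{v_i}\prod_{z\in L}(1-sh_z)\,ds,$$
where $L$ is the set of low items other than $z^*$. Note that $|L|\le k-1$.

If $z^*$ is low, then $h_{z^*}/(1-v_jh_{z^*})\le1/u$. So, whether or not $z^*$ is low, the ratio $Q$ of the left side of (5) to the right side satisfies
$$Q\le\frac1u\sum_{i>j}\int_0^{v_i}\prod_{z\in L}\frac{1-sh_z}{1-v_jh_z}\,ds.\tag{6}$$
The sum has at most $k-j$ terms, and each has $v_i\le2/3$.

*Case 1: $v_j\le2/3$.* If $s\ge v_j$, each factor in (6) is at most 1. If $s<v_j$, the factor increases with $h_z$, and so is at most $1+(v_j-s)/u$. In both cases it is at most $1+(2/3-s)/u$. Integrating,
$$Q\le\frac{k-j}k\Big[\Big(1+\frac2{3u}\Big)^k-1\Big].$$
Put $q=3k-2j>k$. The bounds on the widths give $3u\ge q-1$. By convexity, $k\operatorname{artanh}(1/q)\le\operatorname{artanh}(k/q)$. Therefore
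$$\Big(1+\frac2{3u}\Big)^k\le\Big(\frac{q+1}{q-1}\Big)^k\le\frac{q+k}{q-k}=1+\frac k{k-j},$$
and $Q\le1$.

*Case 2: $v_j>2/3$.* Here $j=1$ and $k\in\{2,3\}$. Low items have $h_z=1/k$, and $u\ge k-1$. So (6) gives
$$Q\le\int_0^{2/3}\Big(\frac{1-s/k}{1-\ell_k/k}\Big)^{k-1}ds=\frac{\varphi_k(2/3)}{(1-\ell_k/k)^{k-1}}.$$
This equals $1$ for $k=2$, and $\frac{386}{729}\cdot\frac{225}{121}<1$ for $k=3$. ∎

### 5.2 The law of a round

Define the *clock process* $t_1<t_2<\cdots$ using the opening times and widths of Phase I, with an open round ending at rate $1/x(t)$. This process involves no items.

**Theorem 5.2.** *Let $\tau\le\min\{k,K\}$.*

1. *Up to time $\tau$, the end times of the rounds of PP follow the clock process.*
2. *Given these times, the selections have the law of window greedy with widths $(x_j:t_j\le\tau)$.*
3. *Given the times and the selections, the variables $\max\{s_z,\tau\}$ of the unselected items are independent, and each has density at least $1/k$ on $(\tau,k]$.*

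*Proof.* We maintain the following invariant. Given the end times and selections of the first $j-1$ rounds, the variables $\max\{s_z,t_{j-1}\}$ of the unselected items are independent. Each has constant density $h_z$ on $(t_{j-1},k]$, with $h_z$ as in (W). This holds for $j=1$.

During round $j$, classify each previously unselected item as *future*, *pooled* or *gone*. First consider the free process, in which every arrival joins the pool and the round never ends. This is a finite Markov chain in which a future item arrives at rate $1/(k-t)$. Its law $\pi_t$ is a product law, with
$$\mathbb P[z\text{ is future}]=h_z(k-t),\qquad\mathbb P[z\text{ is pooled}]=h_zx(t).$$
For the second formula, note that probability flows into the pool at rate $h_z$. At width $2/3$, departures at rate $3/2$ balance this flow. The deletion at time 1 changes $h_z$ to $2h_z/3$.

Now let $\mu_t(\omega)$ be the probability that the actual round is still running at time $t$ and is in state $\omega$. Before the round opens, $\mu_t=\pi_t$. Afterwards, the forward equation for $\mu_t(\omega)$ differs from that of the free process in exactly one term.

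- If the pool of $\omega$ is empty, there is an additional outflow at rate $1/x(t)$.
- Otherwise, the inflow caused by the arrival of the best item $z$ in that pool is missing. Under $\pi_t$, this inflow is
$$\pi_t(\omega)\cdot\frac{h_z(k-t)}{h_zx(t)}\cdot\frac1{k-t}=\frac{\pi_t(\omega)}{x(t)}.$$

The deletion at time 1 acts on both laws in the same way. It follows that the forward equation is solved by
$$\mu_t=S(t)\pi_t,\qquad S(t)=\exp\Big(-\int_{o_j}^t\frac{ds}{x(s)}\Big).$$
Moreover, the round ends at time $t$ in state $\omega$ with density $S(t)\pi_t(\omega)/x(t)$, if we count the selected item as pooled.

Thus the round ends at rate $1/x(t)$, whatever the earlier selections were. Given $t_j=t$, the state has law $\pi_t$ and the selection is the best pooled item. This is the selection rule of (W).

Conditioning on that selection only requires the better items not to be pooled, or all items if the pool was empty. This preserves independence and changes their future densities to $h_z/(1-x_jh_z)$, which is the update in (W). The invariant follows, and so do parts 1 and 2.

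If the round is still running at time $\tau$, its state has law $\pi_\tau$. Since $h_z\ge1/k$, part 3 follows. ∎

### 5.3 The widths in the clock process

On $[1/e,1]$, the time $t_1$ has density $1/(et^2)$. Define
$$a_k=\int_{1/e}^1\frac{\varphi_k(\min\{t,\ell_k\})}{et^2}\,dt,\qquad g_k=0.675\,\varphi_k(2/3)+0.137\,\varphi_k(1/2).$$
The first segment contributes $a_k$ in expectation to the sum in Theorem 5.1. We show that each later segment contributes about $g_k$ or more, on average.

**Theorem 5.3.** *For integers $k,\tau\ge2$,*
$$\mathbb E\sum_{j:\,1<t_j\le\tau}\varphi_k(x_j)\ge(\tau-1)g_k-0.0036 .$$
*For $\tau=2$, the term $0.0036$ can be omitted.*

After time 1, an open round ends at a rate between $3/2$ and $2$. Within one round, the excess of this rate over $3/2$ integrates to at most $\int_{1/2}^{2/3}(1/x-3/2)\,dx=-\ln\kappa$, where
$$\kappa=\tfrac34e^{1/4}=0.963019\ldots$$
So, from any time at least 1 and given the past, the time $D$ until the next end of a round satisfies
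$$\mathbb P[D>s]\ge\max\{e^{-2s},\ \kappa e^{-3s/2}\}.\tag{7}$$
Wherever the round is open, the density of $D$ is at least $\frac32\kappa e^{-3s/2}$.

We first bound the time spent waiting because of the cardinality constraint.

**Lemma 5.4.** *For $j\ge2$, we have $\mathbb E(j-\frac12-t_j)^+\le0.0751$.*

*Proof.* Put $L_j=t_j-(j-1)$. Then $L_{j+1}=(L_j-\frac12)^++D$, where $D=t_{j+1}-o_{j+1}$ satisfies (7). We show by induction that $\mathbb P[L_j\le s]\le es/4$ for all $s\ge0$.

For $j=1$ and $s\in[1/e,1]$, the probability is $1-1/(es)\le es/4$. Beyond 1, the density of $t_1$ is at most $3/(2e)<e/4$.

Suppose the bound holds for $j$. Let $F$ be a distribution function on $[0,\infty)$ that bounds the conditional distribution function of $D$ from above. Replacing $D$ by an independent $D'\sim F$ gives
$$\mathbb P[L_{j+1}\le s]\le\frac e4\,\mathbb E\big[(\tfrac12+s-D')\mathbf 1_{D'\le s}\big]=\frac e4\Big(\frac{F(s)}2+\int_0^sF\Big).\tag{8}$$
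For $F(s)=1-e^{-2s}$, the right side is $es/4$. This completes the induction.

Now use $F(s)=1-\kappa e^{-3s/2}$ in (8), and integrate over $[0,1/2]$:
$$\mathbb E(\tfrac12-L_{j+1})^+\le\frac e4\int_0^{1/2}(1-s)F(s)\,ds=\frac e4\Big(\frac38-\frac{\kappa(2+e^{-3/4})}9\Big)<0.0751.\qquad∎$$

Call $(t_j,t_j+\frac12]$ the *pause* after round $j$. Let $Z_\tau=\sum_{t_j\le\tau}(t_j+\frac12-\tau)^+$ be the length of pause carried past time $\tau$. Direct integration gives $\mathbb EZ_1=(\ln2-\frac12)/e<0.0711$.

**Lemma 5.5.** *For every integer $\tau\ge2$, we have $\mathbb EZ_\tau\ge0.0637$. Also, $\mathbb EZ_2\ge0.0711$.*

*Proof.* The round running at time $\tau-1$ is open by time $\tau-\frac12$. Its contribution to $\mathbb EZ_\tau$ is therefore at least
$$\int_{1/2}^1(s-\tfrac12)\tfrac32\kappa e^{-3s/2}ds=\tfrac23\kappa e^{-3/4}\big(1-\tfrac74e^{-3/4}\big)>0.05257 .$$

Let $B$ be the event that no round ends in $(\tau-2,\tau-1]$. Its probability is $1/e$ if $\tau=2$, and at least $\kappa e^{-3/2}>0.2148$ otherwise.

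On $B$, the round running at time $\tau-1$ has index at most $\tau-1$. It ends after an exponential time $Y$ of rate $3/2$. The next round opens right after the pause, and ends a time $D$ later. It contributes $Y+D$ to $Z_\tau$ whenever $Y+D\le1/2$. Given $B$, its expected contribution is at least
$$\kappa\int_0^{1/2}\tfrac94s^2e^{-3s/2}ds=\tfrac43\kappa\big(1-\tfrac{65}{32}e^{-3/4}\big)>0.052 .$$
Hence $\mathbb EZ_\tau\ge0.05257+0.052\,\mathbb P[B]$, which gives both claims. ∎

*Proof of Theorem 5.3.* Let $J=\{j:1<t_j\le\tau\}$. The interval $(1,\tau]$ consists of open time, pauses, and the waiting intervals $(t_j+\frac12,j]$ for $2\le j\le\tau$.

The pauses occupy a length of $Z_1+|J|/2-Z_\tau$. Since an open round ends at rate $1/x(t)$, the expected open time is $\mathbb E\sum_{j\in J}x_j$. The two lemmas give
$$\mathbb E\sum_{j\in J}(x_j+\tfrac12)\ge0.9249(\tau-1)-0.0074,\tag{9}$$
and the last term can be omitted for $\tau=2$.

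Put $\rho=\frac67\varphi_k(2/3)\le10/21$. Since $\varphi_k'(2/3)\ge e^{-2/3}>1/2\ge\varphi_k(1/2)$, we have $\varphi_k(2/3)\ge\frac76\varphi_k(1/2)$, that is, $\rho\ge\varphi_k(1/2)$. By concavity, for $x\in[1/2,2/3]$,
$$\varphi_k(x)\ge\rho\,(x+\tfrac12)-6(\tfrac23-x)\big(\rho-\varphi_k(\tfrac12)\big),\tag{10}$$
because equality holds at both endpoints.

If $1\in J$, then $x_1=2/3$. For $j\ge2$ and $1/2\le x<2/3$, we have $\mathbb P[x_j\le x]\le1-1/(2x)$. Therefore
$$\mathbb E\,6(\tfrac23-x_j)\le1-3\ln\tfrac43<0.137 .$$
Sum (10) over $J\subseteq\{1,\dots,\tau\}$ and apply (9). The theorem follows from $\frac67(0.9249-0.137)>0.675$ and $0.0074\rho<0.0036$. ∎

### 5.4 The pricing phase

Let $R(t)=1-\mathbb Ef(T(t))/f(\mathrm{OPT})$.

**Theorem 5.6.** *There is an absolute constant $C_0$, independent of $K$, such that for $k>K$,*
$$R(k)\le e^{K/k-1}R(K)+\varepsilon_k,\qquad\varepsilon_k=C_0\sqrt{\ln k/k}.$$

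*Proof.* Put $G=f(\mathrm{OPT})/k$. Let $I(t)$ indicate that PP is neither observing nor halted at time $t$. Let $U$ be the set of items whose stamps lie in observation periods. Fix $u\in[K,k]$. We split the gain of each selection in $(u,k]$ into its price and its surplus over the price.

*Halting.* Consider the last selection of an epoch made with $\Lambda<0$, or the start of pricing if there is none. Just after that moment, $\Lambda<1$. Halting requires at least $\sigma-1$ further selections, all at prices at least $p_0$.

By submodularity, those items satisfy $f_{T(m)}(z)>p_0$. So the $\sigma-1$ best items of the epoch under $f_{T(m)}$ all missed the observation period. Given the run up to time $m$ and the set of items in the epoch, this has probability at most $(1-\sigma/m)^{\sigma-1}\le2/m$. The expected time per epoch with $I=0$ is thus at most $\sigma+2$.

*Surplus.* Let the record at time $t$ list the end times and selections of Phase I, together with the items observed or selected so far in Phase II and their stamps. It determines $T(t)$, $p(t)$ and $I(t)$.

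Beyond the conditioning in Theorem 5.2(3), a record requires each unlisted item to avoid a fixed subset of $(K,t]$. This subset consists of the observation periods and the times at which the item would have been selected. By independence, the conditional probability that an unlisted item has $s_z>t$ is at least $(k-t)/k$.

An item that has not yet arrived does so at rate $1/(k-t)$. Selected items have zero marginal value. The expected surplus is therefore at least
$$\mathbb E\int_u^k\frac{I(t)}k\sum_{z\in\mathrm{OPT}\setminus U}\big(f_{T(t)}(z)-p(t)\big)^+dt .$$
By submodularity, this is at least
$$\mathbb E\int_u^kI(t)\Big(\frac{f(\mathrm{OPT}\setminus U)-f(T(t))}k-\min\{p(t),G\}\Big)dt.\tag{11}$$
The price may be truncated at $G$ because the fraction is at most $G$.

*Prices.* Within an epoch, define
$$\Phi(p)=\frac1\eta\int_0^p\frac{\min\{y,G\}}y\,dy .$$
The price starts at most at $f(\mathrm{OPT})$, and it rises only when it is below that value. So $p\le ekG$, and $0\le\Phi\le G(2+\ln k)/\eta$.

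Between selections, $\Phi(p(t))$ decreases at rate $\min\{p(t),G\}$. A selection at price $p$ increases it by at most $e^\eta\min\{p,G\}\le p+2\eta G$. An epoch has at most $m$ selections. Hence, on its intersection with $(u,k]$, the prices of the selections sum to at least
$$\int I(t)\min\{p(t),G\}\,dt-2\sigma G-G(2+\ln k)\,m/\sigma.\tag{12}$$

*Combining.* By (1), $\mathbb Ef(\mathrm{OPT}\setminus U)\ge f(\mathrm{OPT})-G\sum_m\sigma$, where the sum is over epochs with $m<k$. Add (11) and (12), and remove $I(t)$ at a cost of at most $G$ per unit of time with $I=0$. This gives
$$R(u)-R(k)\ge\frac1k\int_u^kR(t)\,dt-\frac1k\sum_m\Big(4\sigma+2+(2+\ln k)\frac m\sigma\Big).$$
Since $m$ doubles from one epoch to the next, $\sum_m\sigma=O(\sqrt{k\ln k})$ and $\sum_mm/\sigma=O(\sqrt{k/\ln k})$. So the subtracted term is at most $\varepsilon_k$, for a suitable $C_0$.

Put $y(u)=R(k)-\varepsilon_k+\frac1k\int_u^kR$. Then $y\le R$ and $y'=-R/k\le-y/k$. Therefore $R(K)\ge y(K)\ge e^{1-K/k}(R(k)-\varepsilon_k)$. ∎

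### 5.5 The competitive ratio of PP

*Proof of Theorem 3.1.* Choose $K\ge100$ so that $\varepsilon_k\le0.009$ for all $k>K$. We first consider the version that stores the whole pool.

For $k=1$, Theorems 5.1 and 5.2 give the ratio $a_1=1/e$.

For $2\le k\le K$, Theorems 5.1–5.3 give the ratio $(a_k+(k-1)g_k-0.0036)/k$, with the subtraction omitted for $k=2$. The table gives lower bounds. Its first two rows follow by elementary integration. Its last row uses Lemma A.2.

| $k$ | $a_k$ | $g_k$ | Ratio |
|---|---|---|---|
| $2$ | $0.3084$ | $0.4349$ | $0.3716$ |
| $3$ | $0.2919$ | $0.4151$ | $0.3728$ |
| $\ge4$ | $0.2616+0.0538/k$ | $0.3823+0.0873/k$ | $0.3823-0.037/k-0.0335/k^2$ |

The last ratio increases with $k$ and exceeds $0.3709$ at $k=4$.

For $k>K$, put $\alpha=K/k$. The same three theorems, applied with $\tau=K$, give
$$1-R(K)\ge\frac{0.2616+0.3823(K-1)-0.0036}k\ge0.38\alpha .$$
By Theorem 5.6,
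$$R(k)\le e^{\alpha-1}(1-0.38\alpha)+\varepsilon_k .$$
The first term increases on $[0,1]$, so it is at most $0.62$, and the ratio is at least $0.371$. The first term is also at most $1/e+\alpha$, so the ratio is at least $1-1/e-K/k-\varepsilon_k$.

Enforcing the memory bound by Lemma A.1 costs nothing for $k=1$, and at most $2^{-20}/k$ in the ratio otherwise. Take $C$ large enough to absorb the error terms and to make $c_k=0.37$ for $2\le k\le K$. This proves the ratio $c_k$.

Finally, given $\mathcal X_\tau$, the stamps of its items are independent and uniform on $[0,\tau]$. The rules of Section 4 use neither $n$ nor $k$. The preceding analysis, with $\tau$ in place of $k$, therefore proves (2). ∎

## 6 Adapting PP to segments of equal length

The checkpoints in (2) occur after a random number of items. They can be made deterministic when segments are long.

Suppose that $n\ge2$, that $L=n/k$ is an integer, and that $\delta=2\sqrt{\ln n/L}<1$. For the $i$th block of $L$ items, draw an independent $N_i\sim\mathrm{Poisson}((1-\delta)L)$. Pass the first $\min\{N_i,L\}$ items of the block to PP, with sorted uniform stamps in $(i-1,i]$, and reject the others.

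**Theorem 6.1.** *Under these assumptions, let $1\le\tau\le k$ be an integer, and condition on the set $Y$ of the first $\tau L$ items. After these items, at most $\tau$ have been selected. Their expected value is at least $(c_\tau-\delta-2/n)v$, where $v=\max\{f(A):A\subseteq Y,\ |A|\le\tau\}$.*

*Proof.* The size bound is inherited from PP. Let $N=\sum_{i\le\tau}N_i$. The Poisson Chernoff bound shows that $\mathbb P[N_i\ge L]$ and $\mathbb P[N\ge\tau L]$ are at most $e^{-\delta^2L/2}=n^{-2}$.

Consider an ideal experiment. If $N>\tau L$, it earns zero. Otherwise it passes a uniformly random ordered $N$-subset of $Y$ to PP, with $N_i$ items in segment $i$. Given this subset, the stamps are independent and uniform on $[0,\tau]$. By (2) and (1), the experiment earns at least
$$c_\tau v\,\frac{\mathbb E[N\mathbf 1_{N\le\tau L}]}{\tau L}\ge c_\tau v\,(1-\delta-n^{-2}).$$
Here we used $\mathbb E[N\mathbf 1_{N>\tau L}]=\mathbb E[N]\,\mathbb P[N\ge\tau L]$.

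The real and ideal experiments can be coupled to agree unless some $N_i$ exceeds $L$. This has probability at most $\tau n^{-2}$, and $(\tau+1)n^{-2}\le2/n$. ∎

## 7 Conclusion

For monotone objectives, one evaluation per item and logarithmic working memory suffice for an anytime algorithm whose ratio is optimal at $k=1$, exceeds $1/e$ for every $k\ge2$, and tends to the optimal limit $1-1/e$. We have not determined the best ratio for any fixed $k\ge2$. In particular, we do not know whether additional evaluations help there.

## References

H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, and D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

S. Agrawal, M. Shadravan, and C. Stein. Submodular secretary problem with shortlists. In *ITCS*, 2019.

M. Bateni, M. Hajiaghayi, and M. Zadimoghaddam. Submodular secretary problem and extensions. *ACM Transactions on Algorithms*, 9(4):32, 2013.

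J. Correa, P. Dütting, F. Fischer, and K. Schewior. Prophet inequalities for i.i.d. random variables from an unknown distribution. In *EC*, 2019.

M. Feldman, J. Naor, and R. Schwartz. Improved competitive ratios for submodular secretary problems. In *APPROX*, 2011.

A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar. Constrained non-monotone submodular maximization: Offline and secretary algorithms. In *WINE*, 2010.

T. Hess and S. Sabato. The submodular secretary problem under a cardinality constraint and with limited resources. Preprint.

T. Kesselheim and A. Tönnis. Submodular secretary problems: Cardinality, matching, and linear constraints. arXiv:1607.08805, 2016.

P. Liu, A. Rubinstein, J. Vondrák, and J. Zhao. Cardinality constrained submodular maximization for random streams. arXiv:2111.07217, 2021.

## A Deferred proofs

**Lemma A.1.** *PP has an implementation that stores the selected set and $O(\log n)$ numbers. It agrees with Section 4 throughout the first segment. Up to any checkpoint $\tau$, and given $\mathcal X_\tau$, it agrees except with probability at most $2^{-20}/(n+1)$.*

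*Proof.* When an item joins the pool, draw the time at which it would leave if the round never ended. Discard an entry whenever a better entry leaves no earlier. The remaining entries, each consisting of a value, a priority and a departure time, determine the best pooled item at all times.

After any arrival, condition on the run so far, but not on future departures. By memorylessness, the departure times of the $N\le n$ pooled items are independent and identically distributed. List these items from best to worst. An entry is retained only if its departure time is a strict record in this list.

The number $M$ of retained entries is thus stochastically at most the number of records in a uniformly random permutation of $N$ elements. Hence
$$\mathbb E\,2^M\le\prod_{i=1}^N(1+1/i)\le n+1 .$$
By Markov's inequality and a union bound over arrivals, $M$ ever exceeds $3\log_2(n+1)+20$ with probability at most $2^{-20}/(n+1)$.

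If this happens, discard the list and make no further selections after the first segment. Decisions in the first segment need only the running maximum, which is stored separately. Phase II needs $O(1)$ numbers. ∎

**Lemma A.2.** *For $x\in[0,1]$ and $k\ge1$, we have $\varphi_k(x)\ge1-e^{-x}+x^2e^{-x}/(2k)$.*

*Proof.* Since $j2^j\ge j+1$ and $x\le1$, a termwise comparison gives
$$-k\ln(1-x/k)-x=\sum_{j\ge1}\frac{x^{j+1}}{(j+1)k^j}\ge\sum_{j\ge1}\frac{x^{2j}}{j2^jk^j}=-\ln\Big(1-\frac{x^2}{2k}\Big).$$
Exponentiating proves the claim. ∎

For the last row of the table in Section 5.5, substitute this bound into $a_k$ and $g_k$. The only non-elementary integral is $\int_{1/e}^{2/3}(1-e^{-x})x^{-2}\,dx=0.467818$ to six decimal places, obtained by integrating the alternating power series.
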